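\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}[1]{\mathcal{V}_{#1}}
\newcommand{\cE}[1]{\mathcal{E}_{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{The winning regions of non-alternating mean payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
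We characterize the sets of parameters at which a non-alternating mean payoff game has positive value, when the graphs are irreducible and the scores are integer affine functions of a parameter in the unit cube. In particular, the sets of integers $n$ for which a score function $nP+P'$ has positive value are exactly the context-sensitive sets (in binary) when $P,P'$ take values in $\Z$, and exactly the recursively enumerable sets when they take values in $\Z[\sqrt2]$. For scores in $\Z[\sqrt2]$, the existence of an eventually periodic equilibrium is undecidable, even on one fixed pair of irreducible graphs. On irreducible graphs, an equilibrium of polynomial word complexity always exists.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about how the value of a non-alternating mean payoff game depends on its scores. The games were introduced by T.~Meyerovitch and A.~Young in \cite{MY1}. Alice owns a finite directed graph $G$, Bob owns a finite directed graph $H$, and a score function $P:\cE{G}\times\cE{H}\to\R$ is defined on pairs of edges. Alice announces an infinite walk $(e_j)$ in $G$. Having seen all of it, Bob answers with a walk $(f_j)$ in $H$ and pays her
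\begin{equation}\label{eq:payoff}
\liminf_{n\to\infty}\frac1n\sum_{j=1}^n P(e_j,f_j).
\end{equation}
The covering radius of a constrained system \cite{EMS} is the value of such a game.

When both graphs are irreducible, the game has a Nash equilibrium \cite[Theorem 3.1]{MY1}. We write $\V(P)$ for its payoff. Meyerovitch and Young asked whether the values of the finite-round and infinite-round games can be computed efficiently, and whether on irreducible graphs some equilibrium always has an eventually periodic outcome \cite[Questions 4.1, 4.5 and 4.6]{MY1}. They later proved that $\V(P)$ is rational and computable for primitive graphs and integer scores \cite[Theorem C]{MY2}.

Behind these questions is a comparison with the alternating game of Ehrenfeucht and Mycielski \cite{EM}. That game has optimal positional strategies, so on fixed graphs its value is a piecewise linear function of $P$ with finitely many pieces. The scores for which its value is positive form a finite union of polyhedra.

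We determine what replaces these polyhedra in the non-alternating game. Let $P_0,\dots,P_m$ be integer score functions on irreducible graphs, and call
\[
\{\theta\in[0,1]^m:\V(P_0+\theta_1P_1+\dots+\theta_mP_m)>0\}
\]
their \emph{winning region}. Our main result, Theorem \ref{thm:main}, says that a set is a winning region if and only if it is a union of rational boxes with two properties: the boxes can be recognized in nondeterministic linear space, and each rational point of the set lies in one of them whose denominator is polynomial in that of the point. One may take $G$ to be a single vertex with two loops, as in the binary covering radius problem, and $H$ to be complete. The following consequences all concern irreducible graphs.

\begin{itemize}
\item The sets $\{n:\V(nP+P')>0\}$ with $P,P'$ integer-valued are exactly the sets whose binary expansions form a context-sensitive language. Hence, on one \emph{fixed} pair of graphs, deciding whether $\V(P)>0$ is PSPACE-complete for integer scores written in binary.
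\item If $P,P'$ may take values in $\Z[\sqrt2]$, these sets are exactly the recursively enumerable ones. On one fixed pair of graphs, the sign of the value is undecidable as soon as any single irrational number is adjoined to the integer scores. So the exact algorithm of \cite{MY2} does not extend to such scores.
\item For the same graphs and scores, the existence of an eventually periodic equilibrium is undecidable. In particular, \cite[Question 4.6]{MY1} has a negative answer.
\end{itemize}

We also find what survives of periodicity. On irreducible graphs with arbitrary real scores, some equilibrium outcome has only polynomially many subwalks of each length, and no bound on the degree holds for all games. Finally, we allow Lipschitz scores, as in the adversarial ergodic optimization of \cite{Young}. Without an adversary, Contreras \cite{Contreras} proved that an open dense set of Lipschitz functions on a one-sided full shift is optimized by periodic orbits. We show, for two full shifts on two symbols with a particular standard metric, that with an adversary this fails generically in an open set.

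The closest earlier work concerns tropical matrices. If $G$ has one vertex and $H$ is complete, then $\V(P)$ is, up to sign, the joint spectral radius of a set of max-plus matrices with \emph{finite} entries, in the sense of Daviaud, Guillon and Merlet \cite{DGM}. They showed that this quantity is computable in polynomial space for finite rational entries, and that its sign is undecidable when infinite entries are allowed. Using one player to check a computation written by the other is the method of that paper and of \cite{ABK}, which reproves a theorem of Krob \cite{Krob}. Those proofs use infinite entries to stop the checker from moving between unbounded counters. On an irreducible graph Bob can always move at bounded cost, so we store the counters in circle rotations. Counters of this kind were used for timed automata with irrational constants by Miller \cite{Miller}. That optimal max-plus products can be Sturmian rather than periodic was shown by Bousch and Mairesse \cite{BM}.

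The paper is arranged as follows. Section \ref{sec:def} gives the definitions and some basic estimates. Section \ref{sec:main} proves the characterization, and Section \ref{sec:comp} derives its consequences for computing the value. Section \ref{sec:per} is about periodicity, and Section \ref{sec:open} lists some questions.

\section{Defining the winning region}\label{sec:def}

Graphs are finite and directed, and may have loops and parallel edges. A graph is \emph{irreducible} if every ordered pair of vertices is joined by a walk of positive length. It is \emph{complete} if it has exactly one edge $(i,j)$ for each ordered pair of vertices, including $i=j$. Let $G_2$ be the graph with one vertex and two loops. We write $\N=\{1,2,\dots\}$ and $\|P\|=\max|P|$.

Throughout, $G$ and $H$ are irreducible, with initial vertices $v_0$ and $u_0$. For a walk $x=(e_1,\dots,e_n)$ in $G$, let $M_x(u,u')$ be the least value of $\sum_jP(e_j,f_j)$ over walks $(f_1,\dots,f_n)$ from $u$ to $u'$ in $H$, or $\infty$ if there is none. Put
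\[
W(x;u)=\min_{u'}M_x(u,u'),\qquad \V_n(P)=\max_x W(x;u_0),
\]
where the maximum is over walks of length $n$ from $v_0$. By \cite[Theorem 3.1]{MY1}, the limit $\V=\V(P)=\lim_n\V_n(P)/n$ exists, and the infinite-round game has a Nash equilibrium with payoff $\V$. It is immediate that $\V(cP)=c\V(P)$ for $c>0$ and that $|\V(P)-\V(P')|\le\|P-P'\|$.

An infinite walk of Alice is \emph{optimal} if its payoff \eqref{eq:payoff} is at least $\V$ against every answer. A pair of walks $(x,y)$ is the outcome of a Nash equilibrium exactly when $x$ is optimal and the payoff of $(x,y)$ is $\V$. Indeed, given such a pair, take an equilibrium strategy of Bob and change its answer to $x$ into $y$.

If $x$ is eventually periodic, finding Bob's best answer is a minimum cycle mean problem in a finite graph. Thus
\[
\gamma(x)=\lim_{n\to\infty}\tfrac1nW(x_1\dots x_n;u_0)\le\V
\]
exists, is the least payoff Bob can achieve, and is achieved by an eventually periodic answer. So the game has an \emph{eventually periodic equilibrium} if and only if $\gamma(x)=\V$ for some eventually periodic $x$. If $H$ is complete, then $\gamma(x)$ depends neither on $u_0$ nor on a finite prefix of $x$.

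Let $\cK$ be the part of $G\times H$ reachable from $(v_0,u_0)$. Every edge of $G\times H$ lies on a cycle, so $\cK$ is irreducible. If $H$ is complete, then $\cK=G\times H$.

\begin{lemma}\label{lem:bounded}
There is an integer $C$, depending only on $G$ and $H$, such that the following hold for every $P$ and every walk $x$ of length $n$ in $G$.
\begin{enumerate}
\item The finite entries in a row of $M_x$ differ by at most $C\|P\|$.
\item If $x$ starts at $v$ and $(v,u)\in\cK$, then $W(x;u)\le n\V+C\|P\|$.
\item $|\V_n-n\V|\le C\|P\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is a multiple $N$ of the period of $H$ such that any two vertices in the same cyclic class are joined by a walk of length $N$ \cite[\S4.5]{LM}. Rerouting the last $N$ edges of Bob's walk proves (1). Rerouting the first $N$ edges shows that $W(x;u)$ changes by at most $2N\|P\|$ when $u$ varies within its class. Both statements are trivial for $n<N$.

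Let $x,v,u$ be as in (2). Bob's class at any time is determined by the time. As $\cK$ is irreducible, there are walks $p,p'$ in $G$ of bounded length such that, after $p(xp')^j$ for any $j\ge0$, Alice is at $v$ and Bob is in the class of $u$. Each repetition of $xp'$ costs Bob at least $W(x;u)-O(\|P\|)$. Hence $(n+|p'|)\V\ge W(x;u)-O(\|P\|)$. Since $|\V|\le\|P\|$, this proves (2) and the upper bound in (3).

By playing the first $n$ edges of $px$, Alice gets $\V_n\ge W(x;u)-O(\|P\|)$. Bob may answer in blocks of length $n$, so $n\V$ is at most the maximum of $W(x;u)$ over all such $x$ and $u$. This proves the lower bound in (3).
\end{proof}

The next lemma is the finite-state argument of \cite{DGM,MY2}, in the form we need.

\begin{lemma}\label{lem:integer}
Fix $G$ and $H$. There is a constant $c$ such that every integer-valued $P$ with $\V(P)>0$ has $\V(P)\ge(2+\|P\|)^{-c}$. Given such a $P$ and an integer $L\ge 0$ in binary, the inequality $\V(P)>L$ can be recognized in nondeterministic linear space, and inputs with $\V(P)\le 0$ are never accepted.
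\end{lemma}

\begin{proof}
To a walk $x$ from $v_0$, attach its last vertex and the vector $M_x(u_0,\cdot)-W(x;u_0)$. By Lemma \ref{lem:bounded}(1), there are at most $S=|\cV{G}|(C\|P\|+2)^{|\cV{H}|}$ such states. The state of $x$ and an edge $e$ determine the state of $xe$. They also determine the integer weight $W(xe;u_0)-W(x;u_0)$, whose absolute value is at most $\|P\|$.

So $\V_n$ is the largest weight of a walk of length $n$ from the initial state in a finite graph, and $\V$ is the largest mean weight of a reachable cycle of length at most $S$. If it is positive, it is at least $1/S$. To recognize $\V>L$, guess a path to a cycle and then the cycle, one edge at a time. It suffices to store two states, a length and a weight.
\end{proof}

\begin{definition}
An \emph{integer family} is a family $P_\theta=P_0+\sum_{i=1}^m\theta_iP_i$, for $\theta\in[0,1]^m$, where $P_0,\dots,P_m$ are integer-valued score functions on one pair of irreducible graphs. Its \emph{winning region} is $\{\theta:\V(P_\theta)>0\}$.
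\end{definition}

For $n\in\N$ and $k\in\{0,\dots,n\}^m$, define the box
\[
B(n,k)=\{\theta\in[0,1]^m:|n\theta_i-k_i|<1\text{ for all }i\}.
\]
The \emph{denominator} of $\theta\in\Q^m$ is the least $q\in\N$ with $q\theta\in\Z^m$. A set of integers, or of tuples of integers, is \emph{context-sensitive} if its binary encoding can be recognized in nondeterministic linear space. By \cite{Kuroda}, this agrees with the definition by grammars.

\begin{definition}\label{def:lb}
A set $U\subseteq[0,1]^m$ is \emph{linearly bounded} if there are a context-sensitive set $\cB$ of pairs $(n,k)$ and a constant $a$ such that
\begin{enumerate}
\item $U=\bigcup_{(n,k)\in\cB}B(n,k)$, and
\item every rational point of $U$ with denominator $q$ lies in some $B(n,k)$ with $(n,k)\in\cB$ and $n\le(2q)^a$.
\end{enumerate}
\end{definition}

\section{Winning regions in the non-alternating game}\label{sec:main}

We can now state the characterization.

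\begin{thm}\label{thm:main}
Let $m\ge1$. A set $U\subseteq[0,1]^m$ is the winning region of an integer family on irreducible graphs if and only if it is linearly bounded. In that case the family can be chosen so that:
\begin{enumerate}
\item Alice's graph is $G_2$ and Bob's graph is complete;
\item $\V(P_\theta)=0$ for all $\theta\notin U$;
\item for $\theta\notin\Q^m$, the game $P_\theta$ has an eventually periodic equilibrium if and only if $\theta\notin U$.
\end{enumerate}
\end{thm}

\begin{remark}
Condition (2) of Definition \ref{def:lb} reflects the memory available in the game. At a point with denominator $q$, the game has polynomially many states in $q$, by Lemma \ref{lem:integer}. At an irrational point there is no such limit.
\end{remark}

We first turn computations into games. A \emph{program} is a finite graph with a start vertex and a different stop vertex, acting on a vector $z\in\R^r$ of registers. Each edge $e$ is of one of two kinds:
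\begin{itemize}
\item a \emph{translation} $z\mapsto z+\tau_e(\theta)$, where $\tau_e$ is affine with integer coefficients;
\item a \emph{test} $\lambda_e(z)+c_e>0$, where $\lambda_e$ is an integer linear form and $c_e\in\Z$. For a test we put $\tau_e=0$.
\end{itemize}
A \emph{run} is a walk from start to stop, with the registers initially $0$. At a given $\theta$, it is \emph{successful} if all its tests hold, and \emph{$R$-bounded} if $\|z\|_\infty\le R$ throughout.

\begin{lemma}\label{lem:program}
For every program and every $R$, there is an integer family with $H$ complete such that, for all $\theta\in[0,1]^m$:
\begin{enumerate}
\item if no run is successful at $\theta$, then $\V(P_\theta)\le0$;
\item if some $R$-bounded run is successful at $\theta$, then $\V(P_\theta)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If there are no runs, take the zero game. Otherwise delete the vertices that lie on no run, and add an edge $*$ from stop to start. The resulting graph $G$ is irreducible, and Alice begins at the start vertex. The vertices of $H$ are the forms $\lambda$ used in tests, together with a vertex $\circ$ at which Bob begins. The following moves are called \emph{regular}:
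\[
\begin{array}{l|c|c}
\text{Alice's edge}&\text{Bob's edge}&\text{score}\\ \hline
e\ne *&(\lambda,\lambda)&\lambda(\tau_e(\theta))\\
e\ne *&(\circ,\circ)&0\\
\text{a test }e&(\lambda_e,\circ)&c_e\\
{*}&(\circ,\lambda)&0
\end{array}
\]
Let $R'$ be an integer bounding all $|\lambda(z)|$ for $\|z\|_\infty\le R$. Every other move scores $K=2R'+1$.

(1) Consider a finite walk of Alice. Between two consecutive edges $*$ it is a run, so it contains a failing test $e$. Bob moves from $\circ$ to $\lambda_e$ at the first of these two edges $*$, waits for the failing test, returns to $\circ$, and stays there. This costs $\lambda_e(z)+c_e\le0$, where $z$ is the register vector at the test. Before the first $*$, and from the last $*$ on, he stays at $\circ$. His total cost is at most $K$, so $\V\le0$.

(2) Let $\rho$ be a successful $R$-bounded run, and let Alice play $\rho*\rho*\cdots$. Keep track of $z$, resetting it to $0$ at each $*$. Give the vertex $\lambda$ the potential $\lambda(z)$, and give $\circ$ the potential $0$. To each score, add the potential of Bob's vertex before the move and subtract the potential of his vertex after it. This changes every total by at most $2R'$.

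The new score of an irregular move is at least $1$. That of a regular move $(\lambda_e,\circ)$ is $\lambda_e(z)+c_e$, which is at least some $\delta>0$ depending only on $\rho$ and $\theta$. The other regular moves now score $0$. A regular move at $*$ starts at $\circ$ and ends elsewhere. So on each stretch $*\rho*$ Bob pays at least $\min(\delta,1)$, and $\V>0$.
\end{proof}

Programs have only strict tests, so they cannot test a register for zero. In the next proof, Alice instead chooses a tolerance and certifies that each positive counter value she uses lies outside it.

\begin{lemma}\label{lem:counter}
If $U$ is linearly bounded, then there is a program that has no successful run at $\theta\in[0,1]^m\setminus U$ and has a successful $5$-bounded run at every $\theta\in U$.
\end{lemma}

\begin{proof}
Let $\cB$ and $a$ be as in Definition \ref{def:lb}. A counter machine has a nondeterministic finite control and finitely many nonnegative counters. It can increment a counter, decrement a positive counter, and check that a counter is zero. We use the standard simulation of a Turing tape by counters \cite{FMR}, in which the two halves of the tape are stored as integers. It gives a machine $\mathcal M$ that first guesses $n,k_1,\dots,k_m$, by incrementing $m+1$ counters in any order, and can then stop if and only if $(n,k)\in\cB$. When it can stop, it can do so with all counters at most $(2n)^{a'}$, for a constant $a'$.

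Fix an integer $D>((m+1)a+1)a'$. Define a machine $\mathcal M'$ that guesses a base $b\ge2$ and simulates $\mathcal M$, writing each counter with $D$ digits in base $b$. A digit $d$ is stored in two counters, holding $d$ and $b-1-d$. The base is guessed by raising all the second counters to $b-1$ in one loop. A carry or borrow is detected by a zero check and performed by emptying one counter of a pair into the other. An overflow blocks the run. Thus $\mathcal M'$ simulates exactly those runs of $\mathcal M$ whose counters stay below $b^D$, and its own counters stay below $b$.

The program has registers $\varepsilon,y_1,\dots,y_m$, and one register $w$ for each counter of $\mathcal M'$. It begins by choosing an index $i$; write $\alpha=1+\theta_i$. It adds $\pm\alpha$ and $\pm3$ to $\varepsilon$ any number of times, tests $\varepsilon>0$, and never changes $\varepsilon$ again. It then simulates $\mathcal M'$ with the help of two checks:
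\[
\textsc{Pos}:\ \varepsilon<2w<6-\varepsilon,\qquad\qquad
\textsc{Zero}:\ -\varepsilon<2w<\varepsilon.
\]
Each check consists of two consecutive tests. Just before a check, $\pm3$ may be added to $w$ any number of times. The instructions are simulated as follows.
\begin{itemize}
\item An increment adds $\alpha$ to $w$ and then checks \textsc{Pos}.
\item A decrement checks \textsc{Pos} and then subtracts $\alpha$ from $w$.
\item A zero check is \textsc{Zero}.
\end{itemize}
In addition, while $\mathcal M$ guesses $(n,k)$, each increment of $n$ adds $\theta$ to $y=(y_1,\dots,y_m)$, and each increment of $k_j$ subtracts $1$ from $y_j$. When the guessing ends, the program tests $-1<y_j<1$ for all $j$.

Suppose that a run is successful. At every check $w\equiv c\alpha\pmod 3$, where $c$ is the number of increments minus the number of decrements of the counter. If \textsc{Pos} holds, then
\begin{equation}\label{eq:far}
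\dist(c\alpha,3\Z)>\varepsilon/2>0,
\end{equation}
so $c\ne0$. Hence no counter becomes negative. If $c>0$, then this value was reached at some time by an increment, which certified \eqref{eq:far}. So \textsc{Zero} holds only when $c=0$. The simulation is therefore faithful, and $(n,k)\in\cB$. The tests on $y=n\theta-k$ give $\theta\in B(n,k)\subseteq U$.

Conversely, let $\theta\in U$. We choose $i$, $b$ and $(n,k)\in\cB$ with $\theta\in B(n,k)$ so that
\[
(2n)^{a'}<b^D\qquad\text{and}\qquad c\alpha\notin3\Z\ \text{ for }1\le c<b.
\]
If some $\theta_i$ is irrational, take this $i$, any box of $\cB$ containing $\theta$, and a large $b$. If $\theta$ has denominator $q$, take $i$ such that $\theta_i$ has denominator at least $q^{1/m}$, and let $b$ be the order of $\alpha$ in $\R/3\Z$. Then $b\ge q^{1/m}$, and $b\ge2$ because $1\le\alpha\le2$. So $2q\le b^{m+1}$. There is a box with $n\le b^{(m+1)a}$, and the choice of $D$ gives $(2n)^{a'}<b^D$.

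Take $\varepsilon=\min_{1\le c<b}\dist(c\alpha,3\Z)$. This is a positive element of $\Z\alpha+3\Z$, and it can be reached without leaving $[-5,5]$. Follow a stopping run of $\mathcal M'$, reducing $w$ to $[0,3)$ before each check. Then $w=0$ if $c=0$, and $\varepsilon\le w\le3-\varepsilon$ if $1\le c<b$. So every check holds, and $|w|\le5$ throughout. During the guessing, increment $k_j$ whenever $y_j>0$ and increments of $k_j$ remain, and perform any leftover increments at the end. This keeps $|y_j|\le1$.
\end{proof}

We next reduce Alice's graph to two loops.

\begin{lemma}\label{lem:binary}
Let $P_\theta$ be an integer family with $H$ complete. There are $\ell\in\N$ and an integer family $P'_\theta$, on $G_2$ and a complete graph, such that
\[
\V(P'_\theta)=\max(\V(P_\theta),0)/\ell.
\]
If $\V(P_\theta)\le0$, then $P'_\theta$ has an eventually periodic equilibrium. If $\V(P_\theta)>0$ and $P_\theta$ has no eventually periodic equilibrium, then neither does $P'_\theta$.
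\end{lemma}

\begin{proof}
Write $\V=\V(P_\theta)$. Let $L$ be an integer bounding all $\|P_\theta\|$, and let $C$ be as in Lemma \ref{lem:bounded}. Number the edges of $G$ by $1,\dots,E$, and encode $e$ by the word $00\,1^e\,0\,1^{E+1-e}$, of length $\ell=E+4$. A codeword contains $00$ only at its beginning and ends in $1$, so occurrences of codewords never overlap. In any binary word they split into maximal \emph{chains} of adjacent codewords that spell a walk in $G$.

First let Bob play on $H$, with a score $Q$ that depends on Alice's last $2\ell$ letters. Letters before time $1$ are taken to be $1$. Bob's edge $(i,j)$ scores
\begin{itemize}
\item $P_\theta(e,(i,j))$, if the codeword of $e$ has just ended and continues a chain;
\item $P_\theta(e,(i,j))-CL-1$, if the codeword of $e$ has just ended and begins a chain;
\item $0$ if $i=j$, and $2L$ if $i\ne j$, at all other times.
\end{itemize}
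Bob may change vertex only at the ends of codewords, answering each chain optimally. By Lemma \ref{lem:bounded}(2), a chain of $s$ codewords then costs him at most $s\V-1$. On a word with $J$ chains and $S$ codewords in all, he pays at most
\begin{equation}\label{eq:chains}
S\V-J.
\end{equation}
So the value is at most $\max(\V,0)/\ell$.

Against $1^\infty$, Bob's least cost is $0$. Against an encoded walk, passing from $i$ to $j$ during any codeword $e$ but the first costs at least $P_\theta(e,(i,j))$, since changing vertex early costs at least $2L-L$ in total. So the value is exactly $\max(\V,0)/\ell$, and $1^\infty$ is optimal when $\V\le0$.

Suppose that $\V>0$ and that an eventually periodic word is optimal. By \eqref{eq:chains}, codewords occur in it with density $1/\ell$, and chains begin with density $0$. By periodicity there are only finitely many chains. The last one spells an eventually periodic walk $x$ in $G$ with $\gamma(x)=\V$.

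It remains to remove the dependence on past letters. Take the complete graph on the pairs $(i,h)$, with $i\in\cV{H}$ and $h\in\{0,1\}^{2\ell-1}$. Against the letter $b$, let the edge from $(i,h)$ to $(j,h')$ score $Q(hb,(i,j))$ if $h'$ is $hb$ without its first letter. Call all other moves irregular, and let them score $4\ell L'$, where the integer $L'$ bounds $|Q|$ for all $\theta$.

The word $h$ is the true history, except possibly during the $2\ell-1$ steps after the start or after an irregular move. Compared with the $Q$-score of his first coordinate, Bob gains at most $2L'$ in each such step, and he loses at least $(4\ell-1)L'$ at each irregular move. So for every word his least costs in the two games differ by a bounded amount. The values, and the numbers $\gamma$, are the same.
\end{proof}

The last ingredient is a version of \cite[Example 4.7]{MY1} in which Bob may pay to change sides. Compare the Sturmian examples in \cite{BM}.

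\begin{example}\label{ex:balance}
For $\beta\in[0,1]$, the \emph{balancing game} is played on $G_2$ and the complete graph on $\{-1,1\}$. Put $\xi(0)=1+\beta$, $\xi(1)=-1$ and $\kappa=2+\beta$, and let
\[
P(e,(i,j))=j\,\xi(e)+\kappa\,\mathbf 1_{i\ne j}.
\]
This is an integer family in $\beta$. Bob's two constant walks have opposite scores, so $\V\le0$. Alice can keep the running sum $S$ of the numbers $\xi(e)$ in $[0,\kappa)$, by playing $0$ exactly when $S<1$. Give the vertex $j$ the potential $j(S-\kappa/2)$ and modify the scores as in Lemma \ref{lem:program}. They become
\[
\kappa\,\mathbf 1_{i\ne j}+(i-j)(S-\kappa/2)\ge0.
\]
Hence $\V=0$. If $\beta$ is irrational, then $\xi$ has a nonzero sum over every nonempty word. So every eventually periodic $x$ has $\gamma(x)<0$.
\end{example}

The \emph{sum} of two games is played on the product graphs, with the scores added. The quantities $W$, $\V_n$ and $\gamma$ are additive. In the sums we use, all of Bob's graphs are complete and all but one of Alice's graphs are $G_2$. The products are then complete and irreducible, respectively.

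\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $U$ be the winning region of $P_\theta$, and let $L=1+\sum_{i=0}^m\|P_i\|$. The function $nP_{k/n}$ is integer-valued, with norm at most $Ln$. By Lemma \ref{lem:integer}, the set
\[
\cB=\{(n,k):\V(nP_{k/n})>L\}
\]
is context-sensitive. For $\theta\in B(n,k)$ we have $|n\V(P_\theta)-\V(nP_{k/n})|\le L$. So the boxes of $\cB$ lie in $U$. Moreover, if $\theta\in U$ and $n>2L/\V(P_\theta)$, then $(n,\lfloor n\theta\rfloor)\in\cB$. If $\theta$ also has denominator $q$, then Lemma \ref{lem:integer} applied to $qP_\theta$ gives $\V(P_\theta)\ge q^{-1}(2+Lq)^{-c}$. We can therefore take $n\le(2q)^a$ for a constant $a$. Thus $U$ is linearly bounded.

Conversely, let $U$ be linearly bounded. Lemmas \ref{lem:counter} and \ref{lem:program} give an integer family, with $H$ complete, whose winning region is $U$. Form its sum with the $m$ balancing games with parameters $\theta_1,\dots,\theta_m$. This does not change the value. If some $\theta_i$ is irrational, the sum has no eventually periodic equilibrium, by Example \ref{ex:balance} and the additivity of $\gamma$. Applying Lemma \ref{lem:binary} to the sum gives a family with winning region $U$ and properties (1)--(3).
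\end{proof}

\section{Computing the value of the non-alternating game}\label{sec:comp}

A subset of $\R^m$ is \emph{effectively open} if it is the union of a recursively enumerable family of open boxes with rational corners. The main theorem specializes to three simpler characterizations.

\begin{thm}\label{thm:three}
For games on irreducible graphs:
\begin{enumerate}
\item The sets $\{n\in\N:\V(nP+P')>0\}$, with $P,P'$ integer-valued, are exactly the context-sensitive subsets of $\N$.
\item The intersections of winning regions with $[0,1]^m\setminus\Q^m$ are exactly the intersections of effectively open sets with $[0,1]^m\setminus\Q^m$.
\item The sets $\{n\in\N:\V(nP+P')>0\}$, with $P,P'$ taking values in $\Z[\sqrt2]$, are exactly the recursively enumerable subsets of $\N$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $I_n$ be the open interval with center $1/n$ and radius $1/(2n^2)$. It contains neither $0$ nor any $1/n'$ with $n'\ne n$, and $I_n\cap[0,1]=B(2n^2,2n)$.

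(1) These sets are context-sensitive by Lemma \ref{lem:integer}. Conversely, let $S$ be context-sensitive. A rational point of $I_n$ with denominator $q$ satisfies $1/q<3/(2n)$, so $2n^2\le(2q)^3$. Hence $\bigcup_{n\in S}B(2n^2,2n)$ is linearly bounded. If it is the winning region of $P_0+\theta P_1$, then $\V(nP_0+P_1)=n\V(P_{1/n})$ is positive exactly when $n\in S$.

(2) Every linearly bounded set is the intersection of an effectively open set with the cube. Conversely, let a Turing machine enumerate open boxes with union $O$. Let $\cB$ consist of the pairs $(n,k)$ such that
\begin{itemize}
\item $B(n,k)$ lies in a box printed during the first $\lfloor\log_2n\rfloor$ steps, and
\item $B(n,k)$ contains no rational point with denominator at most $n^{1/3}$.
\end{itemize}
Both conditions can be checked in space $O(\log n)$. By the second one, the union $U\subseteq O$ of these boxes is linearly bounded, with $a=3$.

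Let $\theta\in(O\cap[0,1]^m)\setminus U$. For all large $n$, the pair $(n,\lfloor n\theta\rfloor)$ satisfies the first condition, so it violates the second. This gives points $r_n$, of denominator at most $n^{1/3}$, with $\|r_n-\theta\|_\infty<2/n$. If $r_n\ne r_{n+1}$, their distance is at least $(n+1)^{-2/3}$, which exceeds $4/n$ for large $n$. So $r_n$ is eventually constant, and $\theta\in\Q^m$.

(3) These sets are recursively enumerable, since Lemma \ref{lem:bounded}(3) lets us approximate the value to any precision. Conversely, let $S$ be recursively enumerable. Apply (2) and Theorem \ref{thm:main} to $O=\bigcup_{n\in S}I_n\times\R$. This gives integer-valued $P_0,P_1,P_2$, on $G_2$ and a complete graph, such that for every irrational $\alpha\in(0,1)$
\begin{equation}\label{eq:re}
\V\bigl(n(P_0+\alpha P_2)+P_1\bigr)>0\iff n\in S.
\end{equation}
Take $\alpha=\sqrt2-1$.
\end{proof}

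\begin{cor}\label{cor:pspace}
There is a fixed complete graph $H$ such that, for integer score functions on $G_2$ and $H$ written in binary, deciding whether $\V(P)>0$ is PSPACE-complete. On the same graphs, computing $\V_N(P)$ with $N$ in binary is PSPACE-hard.
\end{cor}

\begin{proof}
Padding a PSPACE-complete language gives a PSPACE-complete context-sensitive subset of $\N$. Apply the proof of Theorem \ref{thm:three}(1) to it, choosing the graphs as in Theorem \ref{thm:main}(1). Membership in PSPACE follows from Lemma \ref{lem:integer}. For the last statement, take $N>2C\|P\|(2+\|P\|)^c$. By Lemmas \ref{lem:bounded} and \ref{lem:integer}, $\V(P)>0$ if and only if $\V_N(P)>C\|P\|$.
\end{proof}

\begin{cor}\label{cor:undec}
There is a fixed complete graph $H$ such that the following holds for every irrational $\alpha$. For score functions on $G_2$ and $H$ with values in $\Z+\Z\alpha$, given as pairs of integers, it is undecidable whether $\V(P)=0$ or $\V(P)>0$. It is also undecidable whether the game has an eventually periodic equilibrium.
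\end{cor}

\begin{proof}
We may replace $\alpha$ by its fractional part. Take $S$ in \eqref{eq:re} to be the halting set. By Theorem \ref{thm:main}(2) and (3), for $n\notin S$ the game has value $0$ and an eventually periodic equilibrium. For $n\in S$ it has positive value and no such equilibrium.
\end{proof}

\begin{example}
There is an effectively open subset of $\R$, of measure less than $1/100$, that contains every computable real \cite{ML}. So there are integer score functions $P_0,P_1$ such that $P_0+\theta P_1$ has positive value at every computable irrational $\theta\in[0,1]$, but has value $0$ on a set of parameters of measure greater than $99/100$.
\end{example}

\section{Periodicity in the non-alternating game}\label{sec:per}

An infinite walk is eventually periodic exactly when the number of its distinct subwalks of length $n$ is bounded. Although this can fail for every equilibrium, a polynomial bound can always be met.

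\begin{thm}\label{thm:poly}
Let $G$ and $H$ be irreducible. There is a polynomial $p$ such that, for every real score function and every pair of initial vertices, some Nash equilibrium has an outcome with at most $p(n)$ distinct subwalks of each length $n$.
\end{thm}

\begin{proof}
We use the polynomial growth of semigroups of tropical matrices (see \cite{DP}). Call two finite walks in $G$ equivalent if they have the same length, the same endpoints and the same matrix $M_x$. A finite entry of $M_x$ is a sum of $n$ scores, so it has at most $(n+1)^{|\cE{G}||\cE{H}|}$ possible values. The number of classes of length $n$ is therefore bounded by a polynomial that does not depend on $P$.

Order the edges, and call a walk \emph{reduced} if it is lexicographically least in its class. Replacing a subwalk by an equivalent one preserves the class, so subwalks of reduced walks are reduced. For each $n$, choose a reduced walk $x^{(n)}$ from $v_0$ with $W(x^{(n)};u_0)=\V_n$. Bob can answer its prefix $x'$ of length $j$ optimally, and then answer the rest. Lemma \ref{lem:bounded} gives
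\[
n\V-C\|P\|\le\V_n\le W(x';u_0)+(n-j)\V+C\|P\|,
\]
so $W(x';u_0)\ge j\V-2C\|P\|$. A limit point $x$ of the walks $x^{(n)}$ is thus optimal, and all its finite subwalks are reduced.

Let $y^{(n)}$ be the lexicographically least among Bob's cheapest answers to $x_1\dots x_n$, and let $y$ be a limit point of these walks. Each segment of $y$ is the least among the cheapest walks with its endpoints. It is therefore determined by those endpoints and by the corresponding segment of $x$. So the number of subwalks of $(x,y)$ of length $n$ is at most $|\cV{H}|^2$ times the number of classes. By Lemma \ref{lem:bounded}(1) and (2), the first $j$ steps of $y$ cost at most $j\V+2C\|P\|$. Hence $(x,y)$ has payoff $\V$ and is the outcome of an equilibrium.
\end{proof}

\begin{example}
No one degree suffices for all graphs. Take the sum of $D$ balancing games, with $1,1/\kappa_1,\dots,1/\kappa_D$ rationally independent. We claim that every optimal walk $x$ has at least $(n+1)^D$ subwalks of length $n$.

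Call a finite walk \emph{bad} if $|\sum\xi|>\kappa_i$ in some coordinate $i$. Suppose that every subwalk of $x$ of some length $T$ contains a bad one. Cut $x$ into blocks of length $T$, and choose a bad subwalk in each. Their excesses $|\sum\xi|-\kappa_i$ are at least some $\delta>0$. Start with the two answers that are constantly $1$ and constantly $-1$ in all coordinates. On each chosen subwalk, flip the relevant coordinate in the answer that pays $|\sum\xi|$ there. Each flip saves at least $2\delta$. One of the two resulting answers has negative payoff, which contradicts optimality.

By compactness, there is an infinite walk with no bad subwalk, all of whose finite subwalks occur in $x$. In coordinate $i$, its running sums $S$ stay in $[0,\kappa_i]$ after adding a constant. The next letter must be $0$ if $S<1$, and $1$ if $S>1$, while $S$ rotates by $-1$ modulo $\kappa_i$. So a tail of this walk codes a minimal rotation of the $D$-torus by a product of Sturmian partitions. It has $(n+1)^D$ subwalks of length $n$ \cite[Chapter 2]{Lothaire}.
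\end{example}

One might still hope that periodicity is typical once the scores may depend on more than the current pair of edges, as it is without an adversary \cite{Contreras}. Let $X$ and $Y$ be the one-sided full shifts on $\{0,1\}$ and $\{-1,1\}$, indexed from $0$, with shift map $\sigma$. Two points of $X\times Y$ that first differ at index $n$ have distance $4^{-n}$. For a Lipschitz function $f$ on $X\times Y$, call $x\in X$ \emph{optimal} if it maximizes
\[
\inf_{y\in Y}\liminf_{n\to\infty}\frac1n\sum_{j<n}f(\sigma^jx,\sigma^jy).
\]

\begin{thm}\label{thm:lip}
There is a nonempty open set of Lipschitz functions on $X\times Y$, for the norm $\sup|f|+\operatorname{Lip}(f)$, in which every function has an optimal sequence, but the functions with an eventually periodic optimal sequence lie in a countable union of closed hyperplanes.
\end{thm}

\begin{proof}
We combine the balancing game with a convex repulsion of the kind studied by Hubbard \cite{Hubbard}. Let $g(x)=-x_0\sum_{n\ge1}4^{-n}x_n$, and consider the functions
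\[
f(x,y)=g(x)+y_0(2x_0-1)+K\mathbf 1_{y_0\ne y_1}+u(x,y),
\]
where $u$ has norm less than $1/10$ and $K$ is a constant chosen below. Let $f_\pm(x)=f(x,(\pm1)^\infty)$, which does not involve $K$, and let $F_s=sf_++(1-s)f_-$. Put
\[
A=\min_{0\le s\le1}\ \max_\nu\int F_s\,d\nu,
\]
where $\nu$ ranges over the invariant probability measures on $X$. The inner maximum is at most $1/10$ for $s=1/2$. The two fixed points show that it exceeds $1/2$ for $s=0,1$. So the minimum is attained at some $s\in(0,1)$, which we fix. It follows that
\begin{equation}\label{eq:tie}
\int f_+\,d\nu\ge A\ \text{ and }\int f_-\,d\nu\ge A\quad\Longrightarrow\quad\int f_+\,d\nu=\int f_-\,d\nu=A.
\end{equation}
By the minimax theorem, some invariant measure $\mu$ satisfies the hypothesis of \eqref{eq:tie}. In particular, $\mu$ maximizes the integral of $F_s$.

\emph{The support of $\mu$ is balanced.} By the Ma\~n\'e lemma for Lipschitz functions (see \cite{Jenkinson}), there is a continuous $\psi$ with $F_s+\psi-\psi\circ\sigma\le A$, with equality on $\supp\mu$. Suppose that words $0w0$ and $1w1$ both occur in $\supp\mu$. As $\sigma$ maps $\supp\mu$ onto itself, for every $N$ it contains points $awb$ and $a'wb'$ with $|a|=|a'|=N$, where the letters on both sides of $w$ are $0$ in the first point and $1$ in the second. Write $S_N\phi=\sum_{j<N}\phi\circ\sigma^j$ and
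\[
\Delta\phi=S_N\phi(awb')+S_N\phi(a'wb)-S_N\phi(awb)-S_N\phi(a'wb').
\]
Then $\Delta(F_s+\psi-\psi\circ\sigma)\le0$. By telescoping and uniform continuity, $\Delta(\psi-\psi\circ\sigma)\to0$ as $N\to\infty$. Hence $\limsup_N\Delta F_s\le0$.

On the other hand, $\Delta$ vanishes on functions of $x_0$, and the terms of $F_s$ coming from $u$ contribute at most $\frac2{10}\sum_{i\ge1}4^{-i-|w|}=4^{-|w|}/15$ in absolute value. Also
\[
\Delta g=4^{-|w|}\sum_{i=1}^N4^{-i}(a'_{N-i}-a_{N-i})\sum_{j\ge0}4^{-j}(b'_j-b_j)\ \ge\ 4^{-|w|}\cdot\frac16\cdot\frac23.
\]
Since $1/9>1/15$, this is a contradiction. So the language of $\supp\mu$ is balanced. By \cite[Chapter 2]{Lothaire}, its recurrent points are mechanical words of one common slope $\omega$. Their finite subwords thus occur in sequences of the form $\lfloor(n+1)\omega+\rho\rfloor-\lfloor n\omega+\rho\rfloor$.

\emph{Birkhoff sums have bounded error.} In such a sequence, the $k$ letters starting at position $n$ are determined by the position of $z=n\omega+\rho$ among the at most $k+1$ half-open arcs of $\R/\Z$ cut out by $0,-\omega,\dots,-k\omega$. The indicator of an arc equals its length plus $\{z+j\omega\}-\{z+i\omega\}$, for some $0\le i,j\le k$. Along an orbit, the last two terms telescope to at most $k$ in absolute value. So if $\phi$ depends on the first $k$ letters, then $S_n\phi$ differs by at most $k(k+1)\sup|\phi|$ from $n$ times a constant that depends only on $\phi$ and $\omega$.

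Each of $f_\pm$ is a sum over $k\ge0$ of such functions, of size $O(4^{-k})$. As $\mu$-almost every point is recurrent, the total constant is $\int f_\pm\,d\mu=A$. Thus there is an absolute constant $C_1$ such that
\[
|S_nf_\pm(\sigma^jx)-nA|\le C_1
\]
for all $j,n$ and every recurrent $x\in\supp\mu$. Set $K=C_1+1$.

\emph{Conclusion.} Let Alice play such an $x$, and split Bob's answer into maximal constant stretches. On each stretch, replacing his sequence by the constant one changes the sum of $u$ by less than $1$. So a stretch of length $n$ that ends in a change of sign costs him at least $nA-C_1-1+K=nA$, and an unfinished stretch costs at least $nA-K$. Thus $x$ secures $A$.

No sequence secures more. Indeed, the upper average of $F_s$ along any sequence is at most $A$, so one of the two constant answers has payoff at most $A$. Hence $x$ is optimal. If an eventually periodic sequence is optimal, then the measure $\nu$ on its periodic orbit satisfies the hypothesis of \eqref{eq:tie}. So $f$ lies in the closed hyperplane $\int(f_+-f_-)\,d\nu=0$. There are only countably many periodic orbits.
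\end{proof}

\section{Open questions about winning regions and values}\label{sec:open}

Theorem \ref{thm:main} describes where the value is positive, but not which numbers occur as values.

\begin{quest}
If the graphs are irreducible and the scores are algebraic, must the value be algebraic?
\end{quest}

We have made no attempt to keep Bob's graph small.

\begin{quest}
What is the least number of vertices of $H$ for which Corollary \ref{cor:undec} holds? If Alice may have any irreducible graph, is the sign of the value decidable for algebraic scores when Bob has two vertices?
\end{quest}

Corollary \ref{cor:pspace} uses large scores written in binary. It therefore says nothing about the $\{0,1\}$-valued scores that arise from covering radii, and in that setting the graphs must be allowed to grow.

Finally, Theorems \ref{thm:main} and \ref{thm:three} show that, away from rational points, the complement of any effectively open set is the set of parameters at which some integer family has an eventually periodic equilibrium. We do not have a full description of these sets.

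\begin{quest}
For an integer family on irreducible graphs, which sets occur as the set of parameters with an eventually periodic equilibrium?
\end{quest}

\end{document}
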